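# Penalized expectile regression: the oracle property from central to extreme levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing oracle theorems for SCAD-penalized expectile regression concern one fixed level. We give a finite-sample theorem that covers all levels on a single event. It applies to a sparse linear location–scale model with an unpenalized intercept and bounded covariates satisfying a restricted eigenvalue condition, and it identifies the global minimizer whenever the tuning parameter lies in an explicit window. We then determine how far into the tail the oracle property extends. Here the errors are i.i.d. with finite variance and extreme value index below 1/2, the active coefficients are fixed in number and bounded away from zero, and $\log p=o(n)$. Our criterion is sufficient, with tuning that depends on the error law. When it is violated, every tuning fails with non-vanishing probability for a random sign design and a small fixed signal. In this sense, normal errors admit the oracle property at all levels in $(0,1)$ simultaneously if and only if $\log\log p=o(\sqrt{\log n})$.

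**Keywords** Expectile regression · Extreme levels · High dimension · Oracle property · SCAD

## 1 Introduction

Expectiles (Newey and Powell 1987) describe a distribution by asymmetric means indexed by a level $\tau\in(0,1)$. In regression they are fitted at many levels, because the relevant predictors can change with $\tau$. In risk measurement the levels of interest are close to one. Both uses call for a selection theory that is uniform in $\tau$ and reaches the tail.

Liao et al. (2019) proved the oracle property for a local minimizer of the expectile loss with the SCAD penalty of Fan and Li (2001). They assumed a fixed number $p$ of predictors and four error moments. Gu and Zou (2016) treated $p>n$ with sub-Gaussian errors. Zhao et al. (2018, 2019) showed that the oracle estimator is a local minimizer under finite moments and polynomial growth of $p$, and Ciuperca (2018) studied the adaptive LASSO with growing $p$. Man et al. (2022) obtained oracle rates under finite variance by robustifying the loss. All of these results fix $\tau$.

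For penalized quantile regression, Belloni and Chernozhukov (2011) and Zheng et al. (2015) obtained results uniform over compact sets of levels. Tang et al. (2024) derived LASSO rates for heavy tails at levels with $1-\tau>\sqrt{q\log p/n}$, where $q$ is the sparsity. In fixed dimension, Chernozhukov (2005) studied extreme regression quantiles, and Girard et al. (2021) estimated extreme conditional expectiles from residuals. The limit $\tau\to1$ is a boundary regression problem, related to the Chebyshev LASSO of Yi and Neykov (2021). We know of no oracle theorem for expectile regression that is uniform in the level or lets it tend to one.

Under the conditions of Sect. 3, we prove three things.

1. The global SCAD minimizer equals the oracle estimator simultaneously at every level where explicit sparsity, tuning and signal conditions hold (Theorem 1). No moment is needed for this statement.
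2. For homoscedastic errors with finite variance and extreme value index below 1/2, and for fixed sparsity, the range of levels is characterized by a criterion that cannot be weakened (Theorem 2).
3. The estimator is asymptotically normal at fixed and intermediate levels, for fixed sparsity and under mild regularity (Theorem 3). Under its own tuning and signal conditions, a two-step convex procedure computes it (Theorem 4).

The main difficulty is curvature. Near $\tau=1$, a single observation may lie above the fit, so the usual restricted strong convexity argument gives little. We instead bound the loss from below by duality, moving part of the dual mass to large errors selected according to the direction under consideration.

Section 2 collects facts on expectiles and tails. Section 3 states the results, and Sect. 4 discusses their limits. The proofs are in the Appendix.

## 2 Expectiles

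Changing the sign of the response exchanges $\tau$ and $1-\tau$, so we take $\tau\in[1/2,1)$. Put $\delta=1-\tau$ and $\theta=2\tau-1$. The expectile loss and half its derivative are
$$\rho_\tau(r)=|\tau-I(r<0)|r^2=\delta r^2+\theta r_+^2,\qquad \psi_\tau(r)=\delta r+\theta r_+ .$$
The expectile $e_\tau$ of an integrable variable $\epsilon$ solves $\mathrm E\psi_\tau(\epsilon-e)=0$.

For $s>1$ define the tail quantile and the tail scale
$$U(s)=\inf\{e:P(\epsilon>e)\le 1/s\},\qquad \Delta(s)=U(2s)-U(s).$$
The law of $\epsilon$ is in a max-domain of attraction with index $\xi$ if $\Delta$ is eventually positive and
$$\{U(sx)-U(s)\}/\Delta(s)\to(x^\xi-1)/(2^\xi-1)\qquad(s\to\infty,\ x>0).$$
For $\xi=0$ the limit is $\log_2x$. If also $\mathrm E\epsilon=0$, the following facts are standard (de Haan and Ferreira 2006, Chap. 1).

- $\Delta$ and $U$ are regularly varying with indices $\xi$ and $\xi\vee0$. Moreover $\Delta=O(U)$, and $U$ is bounded if $\xi<0$.
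- If $s=1/P(\epsilon>e)\to\infty$ and $\varrho=o(\Delta(s))$, then $P(|\epsilon-e|\le\varrho)=o(1/s)$.

## 3 Penalized expectile regression

Consider the location–scale model
$$y_i=\alpha+x_i^T\beta+\sigma_i\epsilon_i,\qquad \sigma_i=\gamma_0+x_i^T\gamma,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^p$ and $p\ge2$. For integrable errors, the $\tau$th expectile of $y_i$ has intercept $\alpha(\tau)=\alpha+\gamma_0e_\tau$ and slope $\beta(\tau)=\beta+\gamma e_\tau$. Let $\mathcal A$ be a set of size $q\ge1$ containing the supports of $\beta$ and $\gamma$.

The SCAD estimator minimizes
$$\sum_{i=1}^n\rho_\tau(y_i-b_0-x_i^Tb)+n\sum_{j=1}^pp_\lambda(|b_j|),\tag{1}$$
where $p_\lambda(0)=0$, $p_\lambda'(z)=\min\{\lambda,(a\lambda-z)_+/(a-1)\}$ and $a>2$. The *fit on $A$* minimizes the unpenalized loss subject to $b_{A^c}=0$. The *oracle estimator* is the fit on the support of $\beta(\tau)$. We write $\|\cdot\|$ for the Euclidean norm.

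### 3.1 Oracle properties

**Condition 1:** The $\epsilon_i$ are i.i.d. and nondegenerate.

**Condition 2:** The design is deterministic. For a constant $K\ge1$, we have $|x_{ij}|\le K$, $1/K\le\sigma_i\le K$, and
$$\frac1n\sum_{i=1}^n|u_0+x_i^Tu|\ge\frac{\|u\|}K-K\sqrt{\frac{\log p}n}\,\|u\|_1\qquad(u_0\in\mathbb R,\ u\in\mathbb R^p).$$

**Condition 3:** $\mathrm E\epsilon=0$, $\mathrm E\epsilon^2<\infty$, and the law of $\epsilon$ is in a max-domain of attraction with index $\xi<1/2$.

In asymptotic statements, $K$, $a$ and the error law do not depend on $n$. For fixed $p$ and bounded entries, the inequality in Condition 2 holds for large $n$ if the Gram matrix of $(1,x_i^T)$, divided by $n$, has a positive definite limit. For any $p$, it holds with probability tending to one for bounded i.i.d. rows with $\mathrm E|(x-\mathrm Ex)^Tu|\ge c\|u\|$, such as independent signs. This is verified after Lemma 1.

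The first theorem is expressed through the realized errors. Let $\epsilon_{(1)}\ge\dots\ge\epsilon_{(n)}$ be their ordered values, with mean $\bar\epsilon$ and variance $v^2=n^{-1}\sum(\epsilon_i-\bar\epsilon)^2$. Suppose $v>0$. Let $\hat e=\hat e_\tau$ solve $\sum\sigma_i\psi_\tau(\epsilon_i-e)=0$, and put
$$\beta^\circ=\beta+\gamma\hat e,\qquad r_i=\sigma_i(\epsilon_i-\hat e),\qquad Q_1=\sum(r_i)_+,\qquad Q_2=\sum(r_i)_+^2,$$
$$N=Q_1^2/Q_2,\qquad \mu=Q_2/Q_1,\qquad d(k)=\big(\hat e-\epsilon_{(\lceil k\wedge (n/2)\rceil)}\big)_+ .$$
Thus $N$ is an effective number of exceedances and $\mu$ is their typical size. By Cauchy–Schwarz, at least $N$ of the $r_i$ are positive.

To measure the cost of uniformity, define
$$\nu(e)=\sum(\epsilon_i-e)_+^2/(\epsilon_{(1)}-e)^2\in[1,n],\qquad e<\epsilon_{(1)}.$$
Fix $t\ge1$ and any function $\nu_*\in[1,n]$ of the ordered errors, and set
$$\ell=t+\log\{1+|\log(\nu(\hat e)/\nu_*)|\},\qquad L=\ell+\log p .$$
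Always $\ell\le t+\log(1+\log n)$. Finally, with a constant $C_0=C_0(K)$ fixed in Lemma 3, let
$$G(w)=\delta v^2w+\theta\mu^2(w\wedge N),\qquad D=\sup_{m\ge1}\frac{d(C_0(q+m)L)}m,$$
$$\Lambda=G(q\ell+L)+\theta Q_1D,\qquad \phi(z)=\delta nz^2+\theta N\min(z^2,z\mu).$$
Roughly, $\Lambda$ bounds the gain from one spurious predictor, and $\phi(z)$ is the cost of a slope error of size $z$.

**Theorem 1** (Oracle property at all levels). *Assume Conditions 1 and 2. There are a constant $C=C(K,a)$ and an event of probability at least $1-Ce^{-t}$ on which, provided $v>0$, the following holds for all $\tau\in[1/2,1)$, $A\subset\mathcal A$ and $\lambda>0$. Put $\beta_*=\min_{j\in A}|\beta^\circ_j|$, with $\min\emptyset=\infty$. If*
$$CqL\le n,\qquad C\|\beta^\circ_{A^c}\|_1\le\lambda,\qquad C\Lambda\le n\lambda^2\le\frac{\phi(\sqrt q\,\beta_*)}{Cq},\tag{2}$$
*then the fit on $A$ is the unique global minimizer of (1), and its slopes in $A$ have the signs of $\beta^\circ_A$.*

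At central levels, (2) takes a familiar form.

**Corollary 1** *Assume Conditions 1 and 2 and $\mathrm E\epsilon^2<\infty$, and let $T\subset(0,1)$ be compact. There is a constant $C$, depending on $K$, $a$, $T$ and the error law, with the following property. Suppose*
$$q\log p=o(n),\qquad n\lambda_n^2/q\to\infty,\qquad n\lambda_n^2\ge C\log p.$$
*With probability tending to one, the oracle estimator is the unique global minimizer of (1) and has the correct signs, at every $\tau\in T$ for which all nonzero $|\beta_j(\tau)|$ exceed $C\lambda_n$.*

We next determine the range of levels when $\gamma=0$ and $\sigma_i=1$. Let $\tau_n\in[1/2,1]$ tend to one, and put
$$T_n=[1/2,\tau_n]\setminus\{1\},\qquad k_n=1+nP(\epsilon>e_{\tau_n}),\qquad \bar k_n=k_n\vee\log p .$$
The value $\tau_n=1$ is allowed, with $k_n=1$. The criterion is
$$\Big\{U\Big(\frac n{k_n}\Big)-U\Big(\frac n{\bar k_n}\Big)\Big\}+\Delta\Big(\frac n{\bar k_n}\Big)\sqrt{\frac{\log p}{\bar k_n}}\;\longrightarrow\;0.\tag{3}$$

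**Theorem 2** (Sharp range of levels). *Assume Conditions 1 and 3, $\gamma=0$, $\sigma_i=1$ and $\log p=o(n)$.*

*(a) Sufficiency: Suppose (3) and Condition 2 hold, and $\beta$ has a fixed number $q$ of nonzero entries, bounded away from zero. There are deterministic $\lambda_n(\tau)$ such that, with probability tending to one, for every $\tau\in T_n$ the oracle estimator is the unique global minimizer of (1) and has the signs of $\beta$.*

*(b) Necessity: Suppose (3) fails. Let the $x_{ij}$ be independent symmetric signs, independent of the errors. Let $\mathcal E_n$ be the event that, for every $\tau\in T_n$, the oracle estimator has the signs of $\beta$ and minimizes (1) for some $\lambda>0$. There is a constant $b>0$ such that $\liminf P(\mathcal E_n)<1$ for $\beta=(b,0,\dots,0)^T$.*

Table 1 evaluates (3). It uses the relation $1/\delta\asymp sU(s)/\Delta(s)$ for $s=1/P(\epsilon>e_\tau)\to\infty$, established in the proof of Lemma 4. For these symmetric laws, reflection gives the same range in the lower tail.

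**Table 1** Criterion (3) for common error laws, with $\delta_n=1-\tau_n$ and $\log p=o(n)$

| Error law | Range of levels |
|---|---|
| Uniform | All levels |
| Normal | All levels iff $\log\log p=o(\sqrt{\log n})$ |
| Laplace, logistic | Up to $\tau_n$ iff $n\delta_n\log(1/\delta_n)/\log p\to\infty$ |
| Student, $f>2$ degrees of freedom | Up to $\tau_n$ iff $\delta_n(n/\log p)^{f/(f+2)}\to\infty$ |

**Theorem 3** (Asymptotic normality). *Assume Conditions 1 and 2 and $\mathrm E\epsilon^2<\infty$. Let $A$ have fixed size and contain the support of $\beta(\tau)$. Put $z_i=(1,x_{iA}^T)^T$, and suppose that $n^{-1}\sum z_iz_i^T\to\Sigma$, positive definite, and $n^{-1}\sum\sigma_i^2z_iz_i^T\to\Omega$. Assume one of the following:*

*(i) $\tau$ is fixed and $P(\epsilon=e_\tau)=0$;*

*(ii) Condition 3 holds, $\tau\to1$ and $nP(\epsilon>e_\tau)\to\infty$.*

*Let $H_\tau=\delta+\theta P(\epsilon>e_\tau)$ and $\varrho_n^2=\mathrm E\psi_\tau^2(\epsilon-e_\tau)/(nH_\tau^2)$. Then the fit on $A$ satisfies*
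$$\varrho_n^{-1}\begin{pmatrix}\hat\alpha-\alpha(\tau)\\ \hat\beta_A-\beta_A(\tau)\end{pmatrix}\xrightarrow{\mathcal L}N(0,\Sigma^{-1}\Omega\Sigma^{-1}).$$
*The SCAD estimator has the same limit whenever Corollary 1 or Theorem 2(a) identifies it with this fit.*

**Remark 1** For fixed $p$, $\beta$ and $\tau$, Corollary 1 needs only $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. With Theorem 3(i), it gives the conclusion of Theorem 2 of Liao et al. (2019) for the global minimizer, with two moments and no density. The additional requirements are bounded covariates and an unpenalized intercept.

**Remark 2** With $2k$ error moments, Zhao et al. (2019) obtain a local minimizer at one level when $q=o(n\lambda^2)$, $q=O(n^c)$ for some $c<1/2$, and $p=o((n\lambda^2)^k)$. Corollary 1 allows exponential $p$ with two moments and is uniform in the level. Their model is more general, since it has additive components and unrestricted heteroscedasticity.

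### 3.2 Computation

The local linear approximation (LLA) of Zou and Li (2008) replaces the penalty in (1) by $n\sum p_\lambda'(|\tilde b_j|)|b_j|$, where $\tilde b$ is the current estimate. As in Fan et al. (2014) and Gu and Zou (2016), we start from a LASSO solution $\tilde b$, computed with penalty $n\lambda_0\|b\|_1$. For $0<k\le n/2$ put
$$B_k=\delta v\sqrt n+\frac{\theta Q_1}{\sqrt{N\vee k}},\qquad \omega_k=v\sqrt{k/n}+\mu\sqrt{1\wedge(k/N)}+d(k).$$

**Theorem 4** (Two convex steps). *Assume Conditions 1 and 2. There is $C=C(K)$ such that, on the event of Theorem 1 and provided $v>0$, the following holds for all $\tau\in[1/2,1)$ and $0<k\le n/2$. If*
$$C\sqrt L\le n\lambda_0/B_k\le C^{-1}\sqrt{k/q},$$
*then $\|\tilde b-\beta^\circ\|\le C\omega_k$. If also $C\omega_k\le\lambda\le\min_{j\in\mathcal A}|\beta_j^\circ|/(a+1)$, then one LLA step returns the fit on $\mathcal A$, and further steps leave it unchanged.*

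## 4 Discussion

The two terms in (3) reflect different obstructions. The second is of the order of the oracle standard error times $\sqrt{\log p}$ when $k_n\ge\log p$. The first appears when fewer than $\log p$ observations exceed the expectile. Some irrelevant predictor is then constant on the largest errors and can lower the whole fit.

The tuning in Theorems 1, 2 and 4 depends on the errors or their law, and we have not analysed a data-driven rule. Theorem 2(b) shows that (3) cannot be weakened over the designs and signals of part (a), but it does not assert failure for every design. We do not give a limit law when the number of exceedances stays bounded. Unbounded covariates and the adaptive LASSO are not treated.

## Appendix: Proofs of theorems

The letters $c,C$ denote positive constants that may change from line to line. Through the proof of Theorem 1 they depend only on $K$ and $a$.

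### Preliminary lemmas

Since the intercept is free, we may centre the covariates so that $\sum\sigma_ix_i=0$. Then $|x_{ij}|\le2K$, and the other parts of Condition 2 are unchanged. By homogeneity, $\sum\psi_\tau(r_i)=0$. Define
$$S^0=\sum\sigma_ix_i(\epsilon_i-\bar\epsilon)=\sum x_ir_i,\qquad S^+=\sum x_i(r_i)_+,\qquad S=\delta S^0+\theta S^+,$$
and write $|u|_m=\|u\|-\|u\|_1/\sqrt m$.

The first lemma uses peeling and a version of the small-ball method (Mendelson 2015).

**Lemma 1** *There are positive $\kappa,C_1,C$, depending on $K$, such that the following holds with probability at least $1-Ce^{-t}$, conditionally on ordered errors with $v>0$.*

*(a) For all $\tau$,*
$$\|S^0\|_\infty\le Cv\sqrt{nL},\quad \|S^0_{\mathcal A}\|\le Cv\sqrt{nq\ell},\quad \|S^+\|_\infty\le C\mu\sqrt{NL},\quad \|S^+_{\mathcal A}\|\le C\mu\sqrt{Nq\ell}.$$

*(b) For all $u$, all $m\ge1$ and all integers $k$ with $C_1m(t+\log p)\le k\le n$, there is a probability vector $\pi$, supported on the indices of the $k$ largest errors, such that*
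$$\max_i\pi_i\le C/k,\qquad \sum\pi_ix_i^Tu\le-\kappa|u|_m.$$

*Proof* Break ties at random, and let $z_i$ be the value of $\sigma x$ attached to $\epsilon_{(i)}$. Given the ordered errors, $z_1,\dots,z_n$ is a uniform random permutation of bounded vectors that sum to zero.

(a) Permutation distributions are negatively associated (Joag-Dev and Proschan 1983). For weights $g_i\ge0$, the moment generating function of $\sum g_iz_{ij}$ is therefore at most that of the corresponding independent sum. By Hoeffding's lemma, the sub-Gaussian norm of $\sum g_iz_{ij}$ is at most $C\|g\|$. Splitting $g$ into positive and negative parts extends this to every $g$.

Put $g_i(e)=(\epsilon_{(i)}-e)_+/(\epsilon_{(1)}-e)$, so that $\|g(e)\|^2=\nu(e)$. Each $g_i$ is nonnegative and nonincreasing. Hence
$$\|g(e)-g(e')\|^2\le|\nu(e)-\nu(e')|.$$
For $h\in\mathbb Z$, the shell $\{g(e):2^h\le\nu(e)/\nu_*<2^{h+1}\}$ is thus covered by $1+\eta^{-2}$ balls of radius $\eta(2^h\nu_*)^{1/2}$. By Dudley's inequality (Vershynin 2018, Theorem 8.1.6), the supremum $Z_{hj}$ of $|\sum_ig_iz_{ij}|/\|g\|$ over this shell has sub-Gaussian norm at most $C$. By Jensen's inequality, so does $(q^{-1}\sum_{j\in\mathcal A}Z_{hj}^2)^{1/2}$.

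Let $t_h=t+2\log(1+|h|)$. Outside probability $Ce^{-t}$, a union bound gives, for every $h$,
$$\max_jZ_{hj}^2\le C(\log p+t_h),\qquad \sum_{j\in\mathcal A}Z_{hj}^2\le Cqt_h.$$
On the shell containing $g(\hat e)$ we have $t_h\le C\ell$. Since $\sum(\epsilon_i-\hat e)_+^2\le K^2N\mu^2$, the bounds on $S^+$ follow. Those on $S^0$ follow in the same way from the single vector $g_i=\epsilon_{(i)}-\bar\epsilon$.

(b) Let
$$Z_k=\Big\|\sum_{i\le k}z_i\Big\|_\infty+\sup_{\|u\|_1\le1}\Big|\sum_{i\le k}\big(|z_i^Tu|-\mathrm E|z_1^Tu|\big)\Big|.$$
This is a convex function of the vector of sampling counts. Expectations of such functions are no larger without replacement than with replacement (Hoeffding 1963, Theorem 4; Gross and Nesme 2010). With replacement, symmetrization and contraction bound the mean by $C\sqrt{k\log p}$. Bounded differences then give, under either scheme,
$$\mathrm Ee^{sZ_k}\le\exp(Cs\sqrt{k\log p}+Cs^2k),\qquad s>0.$$

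Put $L_0=t+\log p$ and $\chi_k^2=\{L_0+\log(k/L_0)\}/k$. For $k\ge L_0$ we obtain $P(Z_k>Ck\chi_k)\le e^{-2L_0}(L_0/k)^2$. These probabilities sum to at most $e^{-t}$. Suppose none of the events occurs.

Let $\mathcal T$ index the $k$ largest errors, and put $\sigma_{\mathcal T}=\sum_{\mathcal T}\sigma_i$. Let $s_i=\operatorname{sgn}(x_i^Tu)$, and let $\bar s$ be its $\sigma$-weighted mean on $\mathcal T$. Set
$$\pi_i=\sigma_i\{1-(s_i-\bar s)/2\}/\sigma_{\mathcal T},\qquad i\in\mathcal T.$$
This is a probability vector with entries at most $2K^2/k$. By Condition 2,
$$\sum\pi_ix_i^Tu=\frac{(1+\bar s/2)\sum_{i\le k}z_i^Tu-\frac12\sum_{i\le k}|z_i^Tu|}{\sigma_{\mathcal T}}\le-2\kappa\|u\|+C\chi_k\|u\|_1,$$
where $\kappa=1/(4K^3)$.

The function $\chi_k$ decreases for $k\ge L_0$. Thus $k\ge C_1mL_0$ implies $\chi_k^2\le(2+\log C_1)/\{C_1(m\wedge p)\}$. For large $C_1$, the last term above is at most $\kappa\|u\|_1/\sqrt{m\wedge p}\le\kappa\|u\|+\kappa\|u\|_1/\sqrt m$. □

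For the i.i.d. rows described after Condition 3, the same concentration bound gives, outside probability $e^{-s}$ and for all $(u_0,u)$,
$$\frac1n\sum|u_0+x_i^Tu|\ge\frac1{2n}\sum|(x_i-\bar x)^Tu|\ge\frac c2\|u\|-C\sqrt{\frac{\log p+s}n}\,\|u\|_1.$$
Take $s=\log p+c'n/p\to\infty$ with $c'$ small, and use $\|u\|_1\le\sqrt p\|u\|$. This verifies the inequality in Condition 2.

The event of Theorems 1 and 4 is that of Lemma 1, together with $\{v=0\}$. We work on the event of Lemma 1 and take $C_1\ge K^4$. Define
$$F(u)=\min_{u_0}\sum\rho_\tau(r_i-u_0-x_i^Tu)-\sum\rho_\tau(r_i).$$
This is the excess loss of the slope $\beta^\circ+u$. With $h_i=u_0+x_i^Tu$ at the minimizing $u_0$, put
$$W(u)=\delta\|h\|^2+\theta\|(r-h)_+-r_+\|^2.$$
Lemma 1(a) and the trivial bound $\|S^+\|_\infty\le2KN\mu$ give $\|S\|_\infty^2\le CnG(L)$. Also $\|\psi_\tau(r-h)-\psi_\tau(r)\|^2\le W(u)$. By Cauchy–Schwarz, the gradient of the loss in the slopes satisfies
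$$2\Big\|\sum x_i\psi_\tau(r_i-h_i)\Big\|_\infty\le C\sqrt{n\{G(L)+W(u)\}}.\tag{4}$$

**Lemma 2** *For all $u$, $F(u)\ge W(u)/2-2S^Tu$. Moreover, if $m\ge1$, $C_1mL\le k\le n/2$ and $0\le\eta\le1$, then*
$$\begin{aligned}F(u)\ge{}&W(u)/2+c\delta n(|u|_m)_+^2+2\theta\eta Q_1\{\kappa|u|_m-Kd(k)-C\eta\mu\}\\&-2\{\delta S^0+(1-\eta)\theta S^+\}^Tu.\end{aligned}\tag{5}$$

*Proof* Since $\delta\sum r_i=-\theta Q_1$,
$$F(u)=\delta\|h\|^2-2\delta u^TS^0+\theta\{2Q_1u_0+\|(r-h)_+\|^2-Q_2\}.$$
Let $\zeta\in\mathbb R^n$ be nonnegative with $\sum\zeta_i=Q_1$. Apply the inequality
$$z_+^2\ge2\zeta_iz-\zeta_i^2+(z_+-\zeta_i)^2$$
with $z=r_i-h_i$, and sum. The intercept cancels. Next use
$$\|(r-h)_+-\zeta\|^2\ge\tfrac12\|(r-h)_+-r_+\|^2-\|\zeta-r_+\|^2.$$
Writing $r_-=(-r)_+$, we get
$$F(u)\ge\frac{W(u)+\delta\|h\|^2}2-2\delta u^TS^0-2\theta\Big\{\sum\zeta_ix_i^Tu+\zeta^Tr_-+\|\zeta-r_+\|^2\Big\}.$$
The choice $\zeta=r_+$ gives the first claim.

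For the second, take $\pi$ from Lemma 1(b) with the integer $\lceil k\vee N\rceil$, and set $\zeta=(1-\eta)r_++\eta Q_1\pi$. The $\lceil N\rceil$ largest errors exceed $\hat e$, so $\zeta^Tr_-\le\eta Q_1Kd(k)$. Further,
$$\|\zeta-r_+\|^2\le\eta^2(CQ_1^2/N+Q_2)\le C\eta^2Q_1\mu.$$
Finally, Condition 2 gives $\|h\|^2\ge\|h\|_1^2/n\ge nK^{-2}(|u|_m)_+^2$. □

**Lemma 3** *Let $C_0=16C_1$, $m\ge1$ and $k=C_0(q+m)L\le n/2$. Let $|J|\le m$ and $I=(\mathcal A\cup J)^c$. If $\|u\|_1\le2\sqrt{q+m}\,\|u\|$, then*
$$F(u)\ge W(u)/2+c\phi(\|u\|)-C\{G(q\ell+mL)+\theta Q_1d(k)\}-C\sqrt{nG(L)}\,\|u_I\|_1.$$

*Proof* Put $z=\|u\|$ and $w=q\ell+mL$. Use (5) with $16(q+m)$ in place of $m$, noting that $|u|_{16(q+m)}\ge z/2$. By Lemma 1(a),
$$|u^TS^0|\le Cv\sqrt n\,(z\sqrt w+\sqrt L\|u_I\|_1),\qquad |u^TS^+|\le C\mu\sqrt N\,(z\sqrt w+\sqrt L\|u_I\|_1).$$
The term $C\delta vz\sqrt{nw}$ is absorbed by half of the term in $\delta nz^2$, at cost $C\delta v^2w$. Also $\delta v\sqrt{nL}\le\sqrt{nG(L)}$.

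If $w>N$, take $\eta=1$. Then $S^+$ disappears, $Q_1z\ge N\min(z^2,z\mu)$, and $Q_1\mu=\mu^2(w\wedge N)$. The claim follows.

If $w\le N$, take $\eta=1\wedge(c'z/\mu)$ with $c'$ small. Then
$$2\eta Q_1(\kappa z/2-C\eta\mu)\ge\kappa\eta Q_1z/2\ge cN\min(z^2,z\mu).$$
The term in $S^+$ occurs only if $\eta<1$, in which case this lower bound is a multiple of $Nz^2$. Half of it absorbs $C\mu z\sqrt{Nw}$ at cost $C\mu^2w$. Since $L\le N$, we also have $\theta\mu\sqrt{NL}\le\sqrt{nG(L)}$. □

### Proof of Theorem 1

The objective is nonnegative, and quadratic on each of finitely many closed polyhedra. It therefore attains its minimum. Let $\hat b$ be the slope of any global minimizer, and put $u=\hat b-\beta^\circ$.

Fix a small $\eta_0=\eta_0(K,a)$, and take the constant in (2) large in terms of $\eta_0$. Since $\phi(z)\le nz^2$, condition (2) makes both $\Lambda/(n\lambda^2)$ and $\lambda/\beta_*$ as small as required.

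As in Zhang and Zhang (2012), we compare the penalty with a capped $\ell_1$ norm. Put
$$m_0=\sum_{j\notin A}\min(1,|\hat b_j|/\lambda),\qquad m=m_0+1,\qquad m_1=\#\{j\in A:|u_j|>\beta_*/2\}.$$
Each $j\in A$ not counted by $m_1$ has the correct sign and satisfies $|\hat b_j|\ge a\lambda$. We have $\lambda(z\wedge\lambda)\le p_\lambda(z)\le\min(\lambda z,a\lambda^2)$. Comparing $\hat b$ with $\beta^\circ$ therefore gives
$$F(u)+n\lambda^2m_0\le n\lambda^2(am_1+\eta_0).\tag{6}$$

*Step 1: the minimizer is not dense.* We claim that $C_0(q+m)L\le n/2$.

Let $\tilde\epsilon$ be the $\sigma$-weighted mean of the errors, and put $g=\hat e-\tilde\epsilon$. Then $\delta g\sum\sigma_i=\theta Q_1$. Both $\tilde\epsilon$ and the median are within $Cv$ of $\bar\epsilon$, so $0\le g\le d(n/2)+Cv$. Hence $\delta ng^2\le C\theta Q_1d(n/2)+C\delta nv^2$, and
$$-F(u)\le\sum\rho_\tau(r_i)\le C\delta n(v^2+g^2)+\theta Q_2\le C\{G(n)+\theta Q_1d(n/2)\}.$$
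If the claim fails, then $mL\ge n/(4C_0)$ by (2). The right side above is then at most $Cm\Lambda\le\eta_0mn\lambda^2$. Since $m_1\le q$, inequality (6) gives $m\le4aq$. Together with $mL\ge n/(4C_0)$, this contradicts the first condition in (2).

*Step 2: a lower bound on the excess loss.* We show that
$$F(u)\ge W(u)/2+(a+1)n\lambda^2m_1-\eta_0n\lambda^2m.\tag{7}$$
Take $J=\{j\notin A:|\hat b_j|>\lambda\}$ and $I=(\mathcal A\cup J)^c$. Then
$$|J|\le m_0,\qquad \|u_I\|_1\le\lambda m_0,\qquad \|u\|_1\le\sqrt{q+m}\,\|u\|+\lambda m_0.$$

If $\lambda m_0\le\sqrt{q+m}\,\|u\|$, Lemma 3 applies. Its negative terms total at most $Cm\Lambda+C\sqrt{n\Lambda}\,\lambda m_0\le\eta_0n\lambda^2m$. If $m_1>0$, then $\|u\|\ge\sqrt{m_1}\beta_*/2$. As $\phi$ increases and $\phi(z)/z^2$ is nonincreasing,
$$\phi(\|u\|)\ge\frac{m_1}{4q}\,\phi(\sqrt q\,\beta_*).$$
With (2), this proves (7).

Otherwise $\|u\|_1\le2\lambda m_0$ and $\|u\|^2\le\lambda^2m_0$. Hence $m_1\le4\lambda^2m_0/\beta_*^2$. The first claim of Lemma 2 gives $F(u)\ge W(u)/2-C\sqrt{n\Lambda}\,\lambda m_0$, and (7) follows again.

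*Step 3: exact sparsity.* By (6) and (7),
$$\frac{W(u)}{2n\lambda^2}+m_1+(1-\eta_0)m_0\le2\eta_0.$$
Thus $m_1=0$, $|\hat b_j|<\lambda$ outside $A$, and $W(u)\le4\eta_0n\lambda^2$. By (4), every slope derivative of the loss at the minimizer is smaller than $n\lambda$ in absolute value.

A nonzero $\hat b_j$ with $j\notin A$ would require a derivative of absolute value $n\lambda$. Hence $\hat b_{A^c}=0$. On $A$ the penalty has zero derivative, so the minimizer solves the unpenalized equations on $A$. Their solution is unique, because Condition 2 and $CqL\le n$ give the design on $A$, with intercept, full column rank. □

### Proof of Corollary 1

By reflection it suffices to take $T=[1/2,\tau_1]$. Monotonicity gives
$$|\hat e_\tau-e_\tau|\le K\Big|\sum\sigma_i\psi_\tau(\epsilon_i-e_\tau)\Big|\Big/(\delta n).$$
For $e\ge e_{1/2}$, write $(\epsilon-e)_+=(\epsilon-e_{1/2})_+-\int_{e_{1/2}}^eI(\epsilon>s)\,ds$. Centring each term and bounding its variance shows that the sum above is $O_p(\sqrt n)$ uniformly on $T$. Hence $\sup_T|\hat e_\tau-e_\tau|=O_p(n^{-1/2})$.

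The point $e_{\tau_1}$ lies below the upper endpoint of the error law. Take $\nu_*=\nu(\bar\epsilon)$. By the law of large numbers, with probability tending to one and uniformly on $T$,
$$N\ge cn,\qquad v+\mu+d(n/2)\le C,\qquad \ell\le t+C.$$
Let $t\to\infty$ with $qt=o(n\wedge n\lambda_n^2)$. Then $qL=o(n)$. Since $d(k)=0$ for $k\le cn$, we obtain $D\le CL/n$ and $\Lambda\le C(qt+\log p)$. Also $\phi(z)\ge(1-\tau_1)nz^2$.

Condition 2 with $(u_0,u)=(\gamma_0,\gamma)$ gives $\|\gamma\|\le2K^2$ for large $n$. Therefore
$$\sup_T\|\beta^\circ-\beta(\tau)\|_1=O_p(\sqrt{q/n})=o_p(\lambda_n).$$
So (2) holds at all the stated levels, with $A$ the support of $\beta(\tau)$. □

### Proof of Theorem 2

Implicit constants may now depend on the error law, $q$, $t$, the lower bound on the signal and the probability in Lemma 4. They do not depend on $n$ or $\tau$.

Fix a large $s_0$ and $\xi'\in(\xi\vee0,1/2)$. For real $k>0$ write
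$$U_k=U(s_0\vee (n/k)),\qquad \Delta_k=\Delta(s_0\vee (n/k)).$$
Then $1+\Delta_k\lesssim U_k$. Changing $k$ by a bounded factor changes $U_k$ and $\Delta_k$ by bounded factors, and changes $U_k$ by $O(\Delta_k)$. Potter's bounds for regularly varying functions, summed over dyadic increments, give for $j\ge k$
$$\begin{aligned}\Delta_k+U_k-U_j&\lesssim\Delta_j(j/k)^{\xi'},\\ \Delta_j+U_k-U_j&\lesssim\Delta_k(j/k)^{1/4}\qquad\text{if }\xi\ge0.\end{aligned}\tag{8}$$
If $s=1/P(\epsilon>e)\ge s_0$, then $U(s)\le e\le U(2s)$. Integrating the quantile function yields
$$\mathrm E(\epsilon-e)_+^m\asymp\Delta(s)^m/s,\qquad1\le m<1/\xi'.\tag{9}$$
The upper bound uses (8). The lower bound uses the quantiles beyond $U(4s)$.

**Lemma 4** *Let $k=\#\{i:\epsilon_i>\hat e_\tau\}$ and $k_\tau=1+nP(\epsilon>e_\tau)$. There are events determined by the ordered errors, with lower limiting probability arbitrarily close to one, and a constant $k_0$, such that on these events and uniformly in $\tau\in[1/2,1)$:*

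*(a) $v\lesssim1$, $|\hat e-U_k|\lesssim\Delta_k$, $1+\hat e-\bar\epsilon\asymp U_k$, and $|\epsilon_{(i)}-U_i|\lesssim\Delta_i$ for $i\le\lceil n/2\rceil$.*

*(b) $Q_2\lesssim k\Delta_k^2$, $\mu\lesssim\Delta_k$ and $N\gtrsim k$. If $k\ge k_0$, at least $ck$ of the $r_i$ exceed $c\Delta_k$.*

*(c) $k\asymp k_\tau$.*

*Proof* For large $B$, with probability close to one, the $i$th smallest of $n$ uniform variables lies in $[i/(Bn),Bi/n]$ for every $i$ (Shorack and Wellner 1986, Chap. 10). Put $c_0=1/(2Bs_0)$. The quantile transform gives
$$U_{Bi}\le\epsilon_{(i)}\le U_{i/B},\qquad i\le2c_0n.$$
By the law of large numbers, we may also assume that $\bar\epsilon=o(1)$, $v\lesssim1$, and at least $cn$ errors are as large as $U(2B/c_0)$.

Suppose $k\le c_0n$. The $i$th largest residual is at most $U_{i/B}-U_{B(k+1)}\lesssim\Delta_k(k/i)^{\xi'}$. Hence $Q_2\lesssim k\Delta_k^2$. For $i\le k/(2B^2)$, that residual is at least $\epsilon_{(i)}-\epsilon_{(k)}\ge\Delta_{k/B}$. This proves (b) for $k\ge k_0=2B^2$. For $k<k_0$, use $N\ge1$ and $\mu\le\max r_i$. Also $\epsilon_{(k+1)}\le\hat e<\epsilon_{(k)}$, so $|\hat e-U_k|\lesssim\Delta_k$ and $\hat e-\bar\epsilon\asymp U_k$.

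If $k>c_0n$, then $\bar\epsilon\le\hat e\le U(B/c_0)$, $U_k\asymp\Delta_k\asymp1$ and $Q_1\asymp Q_2\asymp n$. The order statistics with $c_0n<i\le\lceil n/2\rceil$ are bounded. This completes (a) and (b).

For (c), the sample and population equations give
$$\frac\tau\delta=1+\frac{n(\hat e-\bar\epsilon)}{Q_1}=1+\frac{e_\tau}{\mathrm E(\epsilon-e_\tau)_+}.$$
Put $M_j=nU_j/(j\Delta_j)$ for $0<j\le n$. This is regularly varying in $n/j$ with index at least one, so $M_j\lesssim M_{j'}$ implies $j\gtrsim j'$. By (9), the last expression in the display is of order $M_{k_\tau-1}$. The middle expression is of order $M_k$ if $k\ge k_0$, and at least of order $M_1$ otherwise. In both cases $k\asymp k_\tau$. □

**Part (a).** Take $A=\mathcal A$ equal to the support of $\beta$, and $\nu_*=\inf_{T_n}\nu(\hat e_\tau)$. Fix $t$, so that $L\le\bar L$ for a deterministic $\bar L=o(n)$. Work on the event of Lemma 4, and put
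$$\Phi_\tau=n\delta\,U_{k_\tau}/(1+\Delta_{k_\tau})\gtrsim n\delta .$$
Since $\theta Q_1=n\delta(\hat e-\bar\epsilon)$, Lemma 4 gives
$$\phi(\sqrt q\,\beta_*)\gtrsim n\delta+\frac{\theta Q_1}{1\vee\mu}\gtrsim\Phi_\tau,\qquad \frac\Lambda{\Phi_\tau}\lesssim\frac Ln+(1+\Delta_k)\Big\{\Delta_k\Big(1\wedge\frac Lk\Big)+D\Big\}.$$
To prove $\sup_{T_n}\Lambda/\Phi_\tau\to0$, it is therefore enough to show that
$$\sup_{T_n}\big\{\Delta_k^2(1\wedge (L/k))+(1+\Delta_k)D\big\}\to0.\tag{10}$$
We use $d(j)=0$ for $j\le k$, and $d(j)\lesssim U_k-U_j+\Delta_k+\Delta_j$ for $j>k$.

Suppose $\xi<0$. Then $\Delta_k$ and $d(j)$ are bounded. They tend to zero uniformly for $k\le(n\bar L)^{1/2}$ and $j\le(n\bar L)^{1/2}$, respectively. For larger $k$ we have $L/k\to0$. For larger $j=C_0(q+m)L$ we have $1/m\to0$. This proves (10).

Suppose $\xi\ge0$. By (8), $d(j)\lesssim\Delta_k(j/k)^{1/4}I(j>k)$. Consequently
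$$D\lesssim\Delta_kL/k.\tag{11}$$

We next bound $L$. On $T_n$ we have $k\ge ck_n$. If $\tau_n<1$ and at least $k_0$ errors exceed $\hat e_{\tau_n}$, then monotonicity of $\nu$, Lemma 4 and (8) give
$$\nu(\hat e_\tau)/\nu_*\le Q_2(\tau)/Q_2(\tau_n)\lesssim(k/k_n)^{3/2}.$$
Otherwise $k_n\lesssim1$, and the same final bound follows from $\nu(\hat e_\tau)\le k$. Since $\bar k_n/k_n\le1+\log p$, we obtain
$$L\lesssim(1+k/\bar k_n)^{1/4}\log p.$$

If $k\ge c\bar k_n$, then $L\lesssim k$, and (8) and (3) give
$$\Delta_k^2L/k\lesssim\Delta_{\bar k_n}^2\log p/\bar k_n\to0.$$
With (11), this proves (10) at these levels.

The remaining levels have $ck_n\le k<c\bar k_n$, so $\bar k_n=\log p\asymp L$. Now (3) gives $\Delta_{\bar k_n}\to0$ and $U_{k_n}-U_{2\bar k_n}\to0$. The latter difference dominates $\Delta_{2k_n}$, so also $U_{ck_n}-U_{2\bar k_n}\to0$. Thus $\Delta_k$ and $U_k-U_{\bar k_n}$ vanish uniformly. For $j=C_0(q+m)L$, (8) gives $d(j)\lesssim o(1)+\Delta_{\bar k_n}m^{1/4}$. Hence $D\to0$, and (10) is proved.

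The events of Lemma 4 have probability arbitrarily close to one. So $\sup_{T_n}\Lambda/\Phi_\tau=o_p(1)$ for each fixed $t$, and $\inf_{T_n}\phi(\sqrt q\beta_*)/\Phi_\tau$ is bounded away from zero in probability. A diagonal argument gives deterministic $t_n\to\infty$, with $t_n=o(n)$, and $\eta_n\to0$ such that $\sup_{T_n}\Lambda/\Phi_\tau=o_p(\eta_n)$ for $t=t_n$. The choice
$$\lambda_n^2(\tau)=\eta_n(1-\tau)\,U_{k_\tau}/(1+\Delta_{k_\tau})$$
satisfies (2) throughout $T_n$ with probability tending to one. Theorem 1 completes the proof.

**Part (b).** Pass to a subsequence on which the left side of (3) is bounded away from zero, and $p$ is either bounded or tends to infinity. Condition on ordered errors in an event of Lemma 4 with probability at least 1/2. Relabel the observations in decreasing order of their errors. The columns $X_j$ still consist of independent signs.

Given $k^*$ with $k_n\le k^*=o(n)$, choose $\tau$ by $e_\tau=U_{Ck^*}$, with $C$ large. Then $Ck^*/2\le nP(\epsilon>e_\tau)\le Ck^*$. It follows that $\tau\in T_n$, $\tau\to1$, $k\asymp k^*$ and $k\ge k_0$. Write $\psi=(\psi_\tau(r_i))_{i\le n}$ and $g_0=\hat e-\bar\epsilon$. Lemma 4 and its proof give
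$$g_0\asymp U_k,\qquad \delta ng_0=\theta Q_1\asymp k\Delta_k,\qquad\delta n\lesssim k,\qquad\|\psi\|^2\asymp k\Delta_k^2.$$
For the last relation, note that $Q_2/4\le\|\psi\|^2\le Q_2+\delta^2n(v^2+g_0^2)\lesssim Q_2+Q_1^2/n$.

Let $f(z)=\min_e\sum\rho_\tau(z_i-e)$. For $h\ge0$,
$$\rho_\tau(r-h)\le\rho_\tau(r)-2\psi_\tau(r)h+\{\delta+I(r>0)\}h^2.$$
Apply this with $h_i=g_i+\|g\|_\infty$ and use $\sum\psi_i=0$. For every $g\in\mathbb R^n$ we get
$$f(\epsilon-g)\le f(\epsilon)-2\psi^Tg+C_2k\|g\|_\infty^2.\tag{12}$$
Recall that $S_j=\psi^TX_j$. By the Paley–Zygmund inequality, a weighted sum of independent signs is at least half its standard deviation with probability at least $3/32$.

*Case 1: $p$ is bounded.* The first term in (3) is nonzero only when $k_n<\log p$, and it is then $O(\Delta_{k_n})$. Failure of (3) therefore gives $\Delta_{k_n}^2/k_n\gtrsim1$.

Take $k^*=k_n$. With probability at least $3/32$, $S_1\le-\|\psi\|/2\le-ck$. By convexity, every nonnegative slope on $X_1$ then has loss at least $f(\epsilon)-2b|S_1|$. By (12), the slope $-b$ has loss at most $f(\epsilon)-4b|S_1|+4C_2kb^2$. For small fixed $b$ the latter is smaller, so the oracle estimator has the wrong sign.

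In the other two cases $p\to\infty$, and we shall have $k\to\infty$. Apply Lemma 3 to the first two columns, with $q=m=1$, $\nu_*=\nu(\hat e_\tau)$ and $t$ fixed but arbitrary. The spacing term is zero for large $n$. Thus the oracle loss is at least
$$f(\epsilon)-O_p(\delta+\Delta_k^2).\tag{13}$$
If the oracle estimator has a nonzero slope and minimizes (1), stationarity forces $p'_\lambda$ to vanish at that slope. Its penalty is then the largest possible for one predictor. It therefore suffices to find another single predictor with smaller loss.

*Case 2: $p\to\infty$, and the second term in (3) is bounded away from zero along a subsequence.* Take $k^*=\bar k_n$. Split $ck$ indices with $\psi_i\gtrsim\Delta_k$ into $l=\lfloor c'\log p\rfloor$ blocks of comparable size, with $c'$ small. Apply Paley–Zygmund to each block, and symmetry to the remaining sum. With $s=c\Delta_k\sqrt{k\log p}$,
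$$P(S_j\ge s)\ge\tfrac12(3/32)^l\ge\tfrac12p^{-1/2}.$$
Hence some $j\ge2$ has $S_j\ge s$ with probability tending to one. Meanwhile $S_1=o_p(s)$.

The number $b'=s/(4C_2k)$ is bounded away from zero. Fix $b\le b'$. By (12),
$$f(y-b'X_j)\le f(\epsilon)-b's\{1-o_p(1)\}.$$
Since $b's\asymp\Delta_k^2\log p\gtrsim k$, this is smaller than (13) with probability tending to one.

*Case 3: $p\to\infty$, the second term in (3) vanishes, and the first is at least $2c_*>0$.* Then $\bar k_n=\log p$ and $\Delta_{\bar k_n}\to0$. This excludes $\xi>0$, and the first term excludes $\xi<0$. So $\Delta$ is slowly varying.

Let $k^*$ be the largest integer with $U_{k^*}-U_{\bar k_n}\ge c_*$. Since $\Delta_{\bar k_n}\to0$, we have $k^*/\bar k_n\to0$. For every fixed integer $M$, eventually
$$c_*>U_{2k^*}-U_{2^{M+1}k^*}\sim M\Delta_{k^*}.$$
Thus $\Delta_{k^*}\to0$. Because $U_{k_n}-U_{k^*+1}\ge c_*$, it follows that $k^*/k_n\to\infty$.

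Use the level associated with $k^*$, and put $l=\lfloor\log p\rfloor$. Lemma 4 gives $\hat e-\epsilon_{(l)}\ge c_*/2$ for large $n$. Since $p2^{-l}\to\infty$, with probability tending to one some column $j\ge2$ equals 1 in its first $l$ entries. Take the first such column. Its other entries remain independent signs.

Fix a constant $0<b'\le\min(c_*/4,g_0/8)$, put $b=b'/2$, and set
$$h_i=b'(x_{ij}-1)+b(1-x_{i1}).$$
The vector $r-h$ differs from $y-b'X_j$ by a constant. For $i\le l$ we have $h_i\ge0$, and for $i>l$ we have $r_i-h_i\le0$. Hence $(r-h)_+\le r_+$.

Since $l=o(n)$ and $v\lesssim1$, Cauchy–Schwarz on the first $l$ terms and Chebyshev's inequality give
$$\sum h_i=-nb'/2+o_p(n),\qquad\sum(\epsilon_i-\bar\epsilon)h_i=o_p(n).$$
Using $|h_i|\le2b'$ and $r_i=\epsilon_i-\bar\epsilon-g_0$, we conclude that
$$f(y-b'X_j)-f(\epsilon)\le\delta\sum(h_i^2-2r_ih_i)\le-\delta ng_0b'\{1/2-o_p(1)\}.$$
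Here $\delta ng_0\gtrsim\delta n+k\Delta_k$, which is of larger order than $\delta+\Delta_k^2$. So this loss is smaller than (13) with probability tending to one.

In each case, $\mathcal E_n$ fails with probability bounded away from zero along a subsequence. □

### Proof of Theorem 3

We use the convexity argument of Pollard (1991). Daouia et al. (2018) used such an argument for intermediate sample expectiles.

Put $r_i^*=\sigma_i(\epsilon_i-e_\tau)$ and
$$Z_n(u)=\frac1{nH_\tau\varrho_n^2}\sum\{\rho_\tau(r_i^*-\varrho_nz_i^Tu)-\rho_\tau(r_i^*)\}.$$
For real $r$ and $h$,
$$\big|\rho_\tau(r-h)-\rho_\tau(r)+2\psi_\tau(r)h-\{\delta+\theta I(r>0)\}h^2\big|\le h^2I(|r|\le|h|).$$
The resulting linear term of $Z_n(u)$ is $-2u^TV_n$, where
$$V_n=\sum\sigma_iz_i\psi_\tau(\epsilon_i-e_\tau)\big/\{n\mathrm E\psi_\tau^2(\epsilon-e_\tau)\}^{1/2}.$$
The quadratic term has mean tending to $u^T\Sigma u$ and variance $O(1/(nH_\tau))$. The remainder has absolute mean at most $CP(|\epsilon-e_\tau|\le C\varrho_n)/H_\tau$.

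In case (i), this variance and this remainder vanish. Lindeberg's theorem gives $V_n\xrightarrow{\mathcal L}N(0,\Omega)$.

In case (ii), put $s=1/P(\epsilon>e_\tau)$, so that $s\to\infty$ and $s/n\to0$. By (9), $\delta e_\tau\asymp\Delta(s)/s$, while $e_\tau\gtrsim1+\Delta(s)$. Hence $H_\tau\asymp1/s$. The part $\delta(\epsilon-e_\tau)$ of the score has second moment $O(\Delta(s)^2/s^2)$. This is negligible beside that of the positive part, which has order $\Delta(s)^2/s$.

For $2<m<1/\xi'$, (9) bounds the Lyapunov ratio of the centred positive part by $C(s/n)^{m/2-1}\to0$. Thus $V_n\xrightarrow{\mathcal L}N(0,\Omega)$. Moreover $nH_\tau\to\infty$ and $\varrho_n\asymp\Delta(s)\sqrt{s/n}=o(\Delta(s))$. The remainder vanishes by the second fact in Sect. 2.

In both cases $Z_n(u)=u^T\Sigma u-2u^TV_n+o_p(1)$ for each $u$. Since $Z_n$ is convex, its minimizer is $\Sigma^{-1}V_n+o_p(1)$. □

### Proof of Theorem 4

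Put $u=\tilde b-\beta^\circ$. The definition of the LASSO gives
$$F(u)+n\lambda_0\|u\|_1\le2n\lambda_0\sqrt q\,\|u\|.$$
Apply (5) with $m=k/(C_1L)$ and $\eta=\sqrt{1\wedge(k/N)}$. The condition on $\lambda_0$ ensures $m\ge64q$. Note that $\eta Q_1=\sqrt k\,Q_1/\sqrt{N\vee k}$, and that $S^+$ occurs only when $N>k$.

By Lemma 1(a), the score term and the $\ell_1$ part of $2\theta\eta Q_1\kappa|u|_m$ are together at most $C\sqrt LB_k\|u\|_1\le n\lambda_0\|u\|_1/2$ in absolute value. Suppose that $\|u\|$ exceeds a large multiple of $\omega_k$. Then $Kd(k)+C\eta\mu\le\kappa\|u\|/2$, and so
$$c\delta n(|u|_m)_+^2+\kappa\theta\eta Q_1\|u\|+n\lambda_0\|u\|_1/2\le2n\lambda_0\sqrt q\,\|u\|.$$
Thus $\|u\|_1\le4\sqrt q\|u\|$ and $|u|_m\ge\|u\|/2$. As $\|u\|\ge v\sqrt{k/n}$, the left side is at least $c\sqrt kB_k\|u\|$. This contradicts the upper bound on $\lambda_0$ and proves the first claim.

Now let $\beta^\circ+u$ be the slope of the fit on $\mathcal A$, so that $F(u)\le0$. If $d(k)>0$, then $k>N$ and $\mu\le\omega_k$. Hence $G(k)+\theta Q_1d(k)\le2\phi(\omega_k)$. Lemma 3, with $m=1$ and $J=\emptyset$, gives
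$$W(u)+\phi(\|u\|)\le C\phi(\omega_k)\le Cn\omega_k^2.$$
Since $\phi(z)/z$ is nondecreasing, $\|u\|\le C\omega_k$.

Both $\tilde b$ and this fit therefore lie within $\lambda$ of $\beta^\circ$. Each produces LLA weights equal to 0 on $\mathcal A$ and $\lambda$ elsewhere. At the fit, the loss has zero gradient on $\mathcal A$. By (4), its other slope derivatives are smaller than $n\lambda$ in absolute value. As the design on $\mathcal A$ has full column rank, the fit is the unique minimizer of the LLA problem. □

## References

Belloni, A., Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39, 82–130.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, 33, 806–839.

Ciuperca, G. (2018). Variable selection in high-dimensional linear model with possibly asymmetric or heavy-tailed errors. arXiv:1812.03121.

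Daouia, A., Girard, S., Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. *Journal of the Royal Statistical Society, Series B*, 80, 263–292.

de Haan, L., Ferreira, A. (2006). *Extreme value theory: An introduction*. Springer.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, J., Xue, L., Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42, 819–849.

Girard, S., Stupfler, G., Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *The Annals of Statistics*, 49, 3358–3382.

Gross, D., Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *The Annals of Statistics*, 44, 2661–2694.

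Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, 11, 286–295.

Liao, L., Park, C., Choi, H. (2019). Penalized expectile regression: an alternative to penalized quantile regression. *Annals of the Institute of Statistical Mathematics*, 71, 409–438.

Man, R., Tan, K. M., Wang, Z., Zhou, W.-X. (2022). Retire: Robust expectile regression in high dimensions. arXiv:2212.05562.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62, Article 21.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 186–199.

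Shorack, G. R., Wellner, J. A. (1986). *Empirical processes with applications to statistics*. Wiley.

Tang, Y., Wang, H. J., Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Yi, Y., Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.

Zhang, C.-H., Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27, 576–593.

Zhao, J., Chen, Y., Zhang, Y. (2018). Expectile regression for analyzing heteroscedasticity in high dimension. *Statistics & Probability Letters*, 137, 304–311.

Zhao, J., Yan, G., Zhang, Y. (2019). Semiparametric expectile regression for high-dimensional heavy-tailed and heterogeneous data. arXiv:1908.06431.

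Zheng, Q., Peng, L., He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. *The Annals of Statistics*, 43, 2225–2258.

Zou, H., Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics*, 36, 1509–1533.
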